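# Exact Conditions for a Nonzero Optimal Level of Randomization in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when random restarts improve the exponential convergence rate of a descent algorithm that otherwise restarts only at local minima. For three classes of algorithms we compute the improvement guaranteed by the mass of the global well and the ratio of two mean depths. This gives best possible thresholds for that ratio, which tend to $2$ and $e$ as the mass tends to zero. We also locate the optimal level of randomization and describe its dependence on the energy landscape.

## 1. Introduction

The problem treated here comes from Theodosopoulos [The04], who compared two ways of searching an energy landscape. The algorithm $\mathcal G_1$ follows steepest descent and draws a new starting point at each local minimum. An algorithm in the class $\mathcal A_2$ draws a new point with probability $1-p$ at every step. Performance is measured by the exponential rate $\xi_{\rm crit}$ at which the probability of not having found the target decays. The main result of that paper, Theorem 3.3, is the implication

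$$\sum_j \frac{p_2(j)}{(1-q(0))^{j+1}}\ge 1\quad\Longrightarrow\quad \sup_{\mathcal G\in\mathcal A_2}\xi_{\rm crit}(\mathcal G)\ge \xi_{\rm crit}(\mathcal G_1).\tag{1.1}$$

Here $q(j)$ is the probability that a descent reaches the target in $j$ steps, and $p_2(j)$ is the probability that it ends elsewhere in $j$ steps.

The hypothesis of (1.1) says that pure random sampling is already as fast as $\mathcal G_1$. When starting points are uniform and the target is a single point, it requires a descent path with as many points as the whole global well.

We replace it by a necessary and sufficient condition. We do the same for algorithms that combine random restarts with restarts at local minima, and for arbitrary history-dependent cutoff rules. We then find the exact worst-case gain of each class over $\mathcal G_1$. One consequence is that, if the global well has mass at most $1/2$, randomization is strictly better as soon as unsuccessful descents visit on average three times as many points as successful ones.

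Section 2 describes the algorithms and parametrizes their rates. Section 3 contains the criteria and the sharp thresholds. Section 4 studies the optimal level of randomization and proves two monotonicity properties observed numerically in [The04]. Section 5 compares the results with other work on restarts. The landscape notation is defined in the Appendix.

## 2. Restart Algorithms and Their Exact Convergence Rates

Let $f$ be an energy function on a finite set $\mathcal X$, with target set $\mathcal L(\epsilon)$ and restart distribution $\mu$. We write $s=\sum_j q(j)$ for the mass of the global well and assume $0<s<1$. The mean numbers of steps in a successful and an unsuccessful descent are $\bar b$ and $\bar a$. A hat denotes a generating function, as in $\hat q(u)=\sum_j q(j)u^j$.

Every algorithm starts from $X_0\sim\mu$. In one unit of time it either takes a descent step or restarts from $\mu$. We consider three classes.

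- In $\mathcal A_2$, the algorithm takes a descent step with probability $p\in[0,1)$ and otherwise restarts, wherever it is.
- In $\mathcal A_1$, it does the same with $p\in[0,1]$, except that it always restarts at a local minimum. The member with $p=1$ is $\mathcal G_1$.
- In $\mathcal A_0$, the class of *cutoff rules*, it chooses a cutoff $k\in\{0,1,\dots,\infty\}$ before drawing each starting point. The choice may be random and may depend on the entire past. It restarts after $k$ descent steps or at a local minimum, whichever comes first.

The first two classes are the cases $A=\mathcal X$ and $A=\mathcal X\setminus\{\text{local minima}\}$ of the generator in [The04]. We call $1-p$ the *level of randomization*. Independent cutoffs with law $(1-p)p^k$ show that $\mathcal A_1\subset\mathcal A_0$.

Let $\tau$ be the hitting time of $\mathcal L(\epsilon)$, and put

$$\xi_{\rm crit}(\mathcal G)=\limsup_{N\to\infty}-\frac1N\log \mathrm P(\tau>N),\qquad \xi^*(\mathcal A_i)=\sup_{\mathcal G\in\mathcal A_i}\xi_{\rm crit}(\mathcal G).$$

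A *run* begins with a draw from $\mu$. It *succeeds* if it reaches the target before the next restart, and *fails* otherwise. Let $\ell$ be the number of time units it spends outside the target, and set

$$M(z)=\mathbf E[z^\ell;\ \text{the run fails}].$$

We write $M_k$ for this function under the fixed cutoff $k$. The first lemma is standard renewal theory and dynamic programming.

**Lemma 2.1.**

1. *For a member of $\mathcal A_2$, or a cutoff rule with i.i.d. cutoffs, the equation $M(z)=1$ has a unique root $z\ge1$, and $-N^{-1}\log \mathrm P(\tau>N)\to\log z$.*
2. *If $z\ge1$ and $M_k(z)\ge1$ for every $k$, then $\xi^*(\mathcal A_0)\le\log z$.*

*Proof.* A failed run has $\ell\ge1$, so $M$ is strictly increasing, and $0<M(1)\le1$. It is a polynomial except in $\mathcal A_2$ with $p>0$. In that case $(1-s)p^n\le \mathrm P(\ell>n,\text{ fail})\le \mathrm P(\ell>n)\le p^n$, so $M$ is finite below $1/p$ and tends to infinity there. In all cases the root exists and lies inside the disc of convergence.

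Let $v_n\in[0,1]$ be the renewal sequence of the probability law $z^n\mathrm P(\ell=n,\text{ fail})$. Decomposing according to the start of the run in progress at time $N$ gives

$$z^N\mathrm P(\tau>N)=\sum_{n=0}^N v_{N-n}\,z^n\,\mathrm P(\ell>n).$$

The right side is bounded in $N$ and is at least $(1-s)v_N$. For a law with span $d$ and finite mean $\nu$, the renewal theorem gives $v_{nd}\to d/\nu$ [Fel68, Ch. XIII]. Since $\mathrm P(\tau>N)$ is monotone, part 1 follows.

For part 2, let $V_n$ be the infimum of $\mathrm P(\tau\ge n)$ over $\mathcal A_0$. Every run has $\ell\le D:=\max(a,b)+1$. We claim that $V_n\ge z^{-n-D}$ for $n\ge -D$. This is clear for $n\le0$. Conditionally on a failed first run, the remaining algorithm is again a cutoff rule. Hence, by induction,

$$V_n\ge\min_k \mathbf E_k[V_{n-\ell};\text{ fail}]\ge z^{-n-D}\min_kM_k(z)\ge z^{-n-D}.\qquad\square$$

In particular $\xi_{\rm crit}(\mathcal G_1)=\log z_1$, where $z_1>1$ solves $z_1\hat p_2(z_1)=1$.

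Put $\chi_1=1$ and $\chi_2=0$. In $\mathcal A_i$, for $i=1,2$, we have $\mathrm P(\ell>n)=p^n\phi_i(n)$, where

$$\phi_i(n)=1-\sum_{j\le n}q(j)-\chi_i\sum_{j<n}p_2(j),\qquad \Phi_i(u):=\sum_n\phi_i(n)u^n=\frac{1-\hat q(u)-\chi_i u\hat p_2(u)}{1-u}.$$

Note that $\Phi_1$ is a polynomial and that $\Phi_i(u)\ge1-s$. Now $\mathbf E z^\ell=1+(z-1)\Phi_i(pz)$, and successful runs contribute $\hat q(pz)$ to this expectation. Therefore

$$M(z)=1-\hat q(pz)+(z-1)\Phi_i(pz).\tag{2.1}$$

For $\mathcal G_1$ and $\mathcal A_2$, the function $1-M(e^\xi)$ is the function $Q_1$ or $Q_2$ of [The04]. So our $\xi_{\rm crit}$ agrees with the one defined there.

Define

$$Z_i(u)=1+\frac{\hat q(u)}{\Phi_i(u)}=u+\frac{1-\chi_iu\hat p_2(u)}{\Phi_i(u)}\tag{2.2}$$

on $U_1=[0,z_1]$ and $U_2=[0,1)$ respectively.

**Lemma 2.2.** *For $i=1,2$, the pairs $(p,e^{\xi_{\rm crit}})$ that occur in $\mathcal A_i$ are exactly*

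$$\bigl(u/Z_i(u),\ Z_i(u)\bigr),\qquad u\in U_i.$$

*Moreover, the member with parameter $p$ satisfies $Z_i(p)=1+1/\mathbf E\tau$.*

*Proof.* By (2.1), $M(z)=1$ is equivalent to $z=Z_i(u)$ with $u=pz$. For $i=2$ the root has $u<1$, and every $u<1$ gives $p<1$. For $i=1$ the constraint $p\le1$ reads $u\le Z_1(u)$, which by (2.2) means $u\le z_1$. Finally, Wald's identity gives $\mathbf E\tau=\mathbf E\ell/\mathrm P(\text{success})=\Phi_i(p)/\hat q(p)$. $\square$

Since $\Phi_1\le\Phi_2$ on $[0,1)$, we obtain $\xi^*(\mathcal A_2)\le\xi^*(\mathcal A_1)\le\xi^*(\mathcal A_0)$. The first two suprema are attained, because $U_1$ is compact and $Z_2(u)\to1$ as $u\to1$.

## 3. Dependence of the Convergence Rate on the Level of Randomization

Let

$$m=\min_{0\le u<1}\frac{1-\hat q(u)}{(1-u)\hat q(u)},\qquad \Delta_k=\sum_{j>k}\Bigl[p_2(j)\bigl(z_1^{\,j-k}-1\bigr)-q(j)\Bigr]\quad(k\ge0).$$

By Lemma 2.2, $m$ is the smallest mean hitting time in $\mathcal A_2$. Only finitely many $\Delta_k$ are nonzero. Our first main result decides the comparison with $\mathcal G_1$ on every landscape.

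**Theorem 3.1.**

1. *We have $\xi^*(\mathcal A_2)=\log(1+1/m)$. Consequently*
$$\xi^*(\mathcal A_2)\ge\xi_{\rm crit}(\mathcal G_1)\iff\sum_jp_2(j)\Bigl(1+\frac1m\Bigr)^{j+1}\ge1,$$
*and the same equivalence holds with both inequalities strict.*
2. *For $\mathcal G\in\mathcal A_1$ with parameter $p<1$, the difference $\xi_{\rm crit}(\mathcal G)-\xi_{\rm crit}(\mathcal G_1)$ has the sign of $\sum_k\Delta_k(pz_1)^k$. Thus $\xi^*(\mathcal A_1)>\xi_{\rm crit}(\mathcal G_1)$ if and only if $\sum_k\Delta_ku^k>0$ for some $u\in[0,z_1)$.*
3. *We have $\xi^*(\mathcal A_0)>\xi_{\rm crit}(\mathcal G_1)$ if and only if some $\Delta_k$ is positive.*

*Proof.* By (2.2), $\max Z_2=1+1/m$. Part 1 follows from Lemma 2.2, since $z\hat p_2(z)$ is strictly increasing and equals $1$ at $z_1$.

Under the cutoff $k$, a run fails by reaching a local minimum outside the target within $k$ steps, or by being cut off. Using $z_1\hat p_2(z_1)=1$, we get

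$$M_k(z_1)=\sum_{j\le k}p_2(j)z_1^{j+1}+z_1^{k+1}\sum_{j>k}\bigl(q(j)+p_2(j)\bigr)=1-z_1^{k+1}\Delta_k.$$

Part 3 now follows from the two parts of Lemma 2.1. Averaging over $k$ with weights $(1-p)p^k$ gives

$$M(z_1)=1-(1-p)z_1\sum_k\Delta_k(pz_1)^k,$$

which proves part 2. $\square$

Since $1+1/m\ge Z_2(0)=1/(1-q(0))$, part 1 contains (1.1).

These criteria use the full sequences $q$ and $p_2$. We next ask what can be guaranteed from $s$ and the depth ratio $(\bar a+1)/(\bar b+1)$ alone. For $\rho>0$, define the *guaranteed gain*

$$g_i(s,\rho)=\inf\frac{\xi^*(\mathcal A_i)}{\xi_{\rm crit}(\mathcal G_1)},$$

where the infimum is over all landscapes with well mass $s$ and $\bar a+1\ge\rho(\bar b+1)$.

Let $\Lambda=-\log(1-s)$, and let $t\in(0,1)$ solve $te^{1-t}=s$. Put

$$\Theta_1=\frac{s\Lambda}{s-(1-s)\Lambda},\qquad \Theta_2=\frac{\Lambda}{t},\qquad H_i(x)=\frac{sxe^{-x}}{1-se^{-x}-\chi_i(1-s)e^{-\rho x}}.$$

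The inequalities $s<\Lambda<s/(1-s)$ give $1<\Theta_1<\infty$. As $s\to0$, we have $\Theta_1\to2$ and $\Theta_2\to e$.

Our second main result evaluates all three gains.

**Theorem 3.2.** *For all $s\in(0,1)$ and $\rho>0$,*

$$g_2=\frac{\rho}{\Theta_2},\qquad g_1=\max\Bigl\{1,\ \frac\rho\Lambda\sup_{x>0}H_1(x)\Bigr\},\qquad g_0=\max\Bigl\{1,\ \frac{\rho}{\Theta_1}\Bigr\}.$$

*Proof.* Write $\kappa_i=\sup_{x>0}H_i(x)$. Since $H_i(x)\le x/(e^x-1)$, we have $\kappa_i\le1$. The inequality $H_2(x)\le t$ is equivalent to $x+t\le e^{x+t-1}$. This always holds, with equality at $x=1-t$, so $\kappa_2=t$.

Jensen's inequality gives $1=z_1\hat p_2(z_1)\ge(1-s)z_1^{\bar a+1}$, that is,

$$\xi_{\rm crit}(\mathcal G_1)\le\frac{\Lambda}{\bar a+1}.\tag{3.1}$$

Equality holds when $p_2$ is concentrated at one depth. Also $g_0,g_1\ge1$, because both classes contain $\mathcal G_1$. We proceed in five steps.

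*(i) Lower bounds for $g_1$ and $g_2$.* For $0<u<1$, formula (2.2) gives

$$1-\frac1{Z_i(u)}=\frac{1-u}{u}\cdot\frac{u\hat q(u)}{1-u\hat q(u)-\chi_iu\hat p_2(u)}.\tag{3.2}$$

Take $u=e^{-\rho x/(\bar a+1)}$ with $x>0$. By Jensen's inequality,

$$u\hat q(u)\ge su^{\bar b+1}\ge se^{-x},\qquad u\hat p_2(u)\ge(1-s)e^{-\rho x}.$$

Moreover $(1-u)/u\ge\rho x/(\bar a+1)$. Hence

$$\log Z_i(u)\ge1-\frac1{Z_i(u)}\ge\frac{\rho H_i(x)}{\bar a+1}.$$

Lemma 2.2 and (3.1) give $g_i\ge\rho\kappa_i/\Lambda$.

*(ii) Upper bound for $g_2$.* Any finitely supported pair $(q,p_2)$ of total mass one comes from a landscape (see the Appendix). Concentrate $q$ at a depth $b\ge2$ and $p_2$ at $a=\lfloor\rho(b+1)\rfloor$, so that $a+1>\rho(b+1)$.

For $u=e^{-x/b}$ we have $1-u\le x/b$, $u^{b+1}\le e^{-x}$ and $u^{a+1}\le e^{-\rho x}$. So (3.2) gives $1-1/Z_i(u)\le H_i(x)/b$. By continuity,

$$\log Z_i(u)\le-\log(1-\kappa_i/b)\qquad\text{for }u\in U_i\cap[0,1].\tag{3.3}$$

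Divide by $\xi_{\rm crit}(\mathcal G_1)=\Lambda/(a+1)$ and let $b\to\infty$. This gives $g_2\le\rho t/\Lambda$.

*(iii) Upper bound for $g_1$.* Here we must also control $u\in(1,z_1]$. Fix the landscape of step (ii), and move mass $J^{-2}$ of $q$ from depth $b$ to a large depth $J$. This leaves $s$ and $z_1$ unchanged. It increases $\bar b$ by at most $1/(sJ)$, so the constraint on the depth ratio still holds for large $J$.

No coefficient of $\Phi_1$ decreases. By the second expression in (2.2), $Z_1$ therefore does not increase anywhere on $U_1$. Since $\phi_1(J-1)\ge J^{-2}$, the same expression gives, for any $\delta>0$,

$$Z_1(u)\le z_1+J^2(1+\delta)^{1-J}\qquad\text{for }1+\delta\le u\le z_1.$$

Let $J\to\infty$ and then $\delta\to0$. Using (3.3) and the continuity of the unperturbed $Z_1$, we obtain

$$g_1\le\max\Bigl\{1,\ -\frac{a+1}{\Lambda}\log(1-\kappa_1/b)\Bigr\}.$$

Now let $b\to\infty$.

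*(iv) Lower bound for $g_0$.* Put

$$\lambda=\frac{\Lambda}{\Theta_1(\bar b+1)},\qquad n_0=\lfloor\Lambda/\lambda\rfloor\ge1,\qquad C=\sum_{n=1}^{n_0}e^{-\lambda n}.$$

Use independent cutoffs, equal to $n-1$ with probability $e^{-\lambda n}/C$ for $1\le n\le n_0$. A run with cutoff $n-1$ has $\ell\le n$ and fails with probability $1-s+\sum_{j\ge n}q(j)$. Hence

$$C\,M(e^\lambda)\le n_0(1-s)+s\bar b.$$

On the other hand,

$$s+C-n_0(1-s)=\sum_{n=0}^{n_0}\bigl(e^{-\lambda n}-e^{-\Lambda}\bigr)\ge\int_0^{\Lambda/\lambda}\bigl(e^{-\lambda x}-e^{-\Lambda}\bigr)dx=\frac{s-(1-s)\Lambda}{\lambda}=s(\bar b+1).$$

Thus $M(e^\lambda)\le1$, and this rule has rate at least $\lambda$. By (3.1), $g_0\ge\rho/\Theta_1$.

*(v) Upper bound for $g_0$.* Let $y=e^{\Lambda/(b+1)}$ and $q(j)=y^{-j}-y^{-j-1}$ for $0\le j\le b$. This well has mass $s$, and as $b\to\infty$,

$$\frac{\bar b+1}{b+1}=\frac1{s(b+1)}\sum_{n=0}^b\bigl(y^{-n}-e^{-\Lambda}\bigr)\longrightarrow\frac1s\int_0^1\bigl(e^{-\Lambda x}-e^{-\Lambda}\bigr)dx=\frac1{\Theta_1}.$$

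Concentrate $p_2$ at the depth $a$ given by $a+1=\max\{b+1,\lceil\rho(\bar b+1)\rceil\}$.

Under a cutoff $k\le b$, a run fails with probability $y^{-k-1}$, and then $\ell=k+1$. So $M_k(y)=1$. For $k>b$ we have $M_k(y)=(1-s)y^{\min(k,a)+1}\ge1$. Lemma 2.1 gives $\xi^*(\mathcal A_0)\le\Lambda/(b+1)$. The gain on this landscape is therefore at most $(a+1)/(b+1)$, which tends to $\max\{1,\rho/\Theta_1\}$. $\square$

Both thresholds are achieved by explicit levels of randomization.

**Corollary 3.3.**

1. *If $\bar a+1\ge\Theta_2(\bar b+1)$, the member of $\mathcal A_2$ with $1-p=1/(\bar b+1)$ is strictly faster than $\mathcal G_1$.*
2. *If $\bar a+1\ge\Theta_1(\bar b+1)$, the member of $\mathcal A_1$ with*
$$1-p=\frac{s}{s(\bar b+1)+(1-s)(\bar a+1)}$$
*is strictly faster than $\mathcal G_1$.*
3. *Both constants are best possible for every $s$. If $\rho<\Theta_2$, then $\mathcal G_1$ beats all of $\mathcal A_2$ on some landscape with well mass $s$ and depth ratio at least $\rho$. If $\rho<\Theta_1$, then $\mathcal G_1$ is optimal among all cutoff rules on some such landscape.*

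*Proof.* For part 1, put $n=\bar b+1$ and $z=e^{t/n}$. Then $pz<1$, because $p\le e^{-1/n}$. Our $p$ maximizes $(1-p)p^{n-1}$ on $[0,1]$, so we may bound this product below by its value at $e^{-1/n}$. With Jensen's inequality, this gives

$$(1-p)z\,\hat q(pz)\ge s(1-p)p^{n-1}z^n\ge se^{t-1}(e^{1/n}-1)=t(e^{1/n}-1)>z-1.$$

The last step is strict convexity of the exponential. By (2.1), the inequality obtained says that $M(z)<1$. The rate therefore exceeds $t/(\bar b+1)\ge\Lambda/(\bar a+1)$, and (3.1) applies.

For part 2, letting $u\to1$ in (3.2) shows that the stated $p$ equals $1/Z_1(1)$. By Lemma 2.2 its rate is

$$-\log p>1-p\ge\frac1{\bar a+1}\cdot\frac{s}{s/\Theta_1+1-s}=\frac{\Lambda}{\bar a+1}.$$

For part 3, $\rho<\Theta_2$ gives $g_2<1$. If $\rho<\Theta_1$, the landscape of step (v) has $a=b$ for large $b$, and its gain is exactly $1$. $\square$

So history-dependent cutoffs do not lower the threshold reached by a constant restart probability in $\mathcal A_1$.

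The constant $\Theta_2$ increases with $s$. Indeed, $1-s=\int_t^1(1-x)e^{1-x}dx$ is log-concave in $t$, so $\Lambda$ is a convex function of $t$ vanishing at $0$. At $s=1/2$ its value is $2.98\ldots$, which gives the factor three quoted in the Introduction.

By contrast, the hypothesis of (1.1) never holds if $q(0)=0$, and otherwise it forces

$$a+1\ge\frac{\log(1-s)}{\log(1-q(0))}\ge\frac{s}{q(0)}.$$

For example, let the global well be a uniformly sampled cube $\{0,1\}^n$ of mass $s\le1/2$, with Hamming weight as energy and the origin as target. Then (1.1) needs $a\ge2^n-1$, whereas Corollary 3.3 needs only $\bar a\ge 3n/2+2$.

## 4. Dependence of the Optimal Level on the Shape of the Well

In this section $p^*$ denotes an optimal parameter in $\mathcal A_2$, and $z_*=1+1/m$. By Lemma 2.2, the optimal parameters are exactly

$$p^*=\frac{u}{z_*}=\frac{m}{m+1}\,u,\qquad\text{where }u\text{ attains the minimum defining }m.$$

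For $u>0$, let $\mathbf E_u$ denote expectation when a depth $J$ has law $q(j)u^j/\hat q(u)$. Thus $\mathbf E_1J=\bar b$.

**Theorem 4.1.**

1. *Every optimal level satisfies $1-p^*\ge1/(\bar b+1)$, with equality if and only if $q$ is concentrated at one depth.*
2. *Every nonempty finite set $F\subset(0,1)$ is the set of optimal parameters of some landscape.*

*Proof.* The inequality $Z_2(v)\le z$ is equivalent to

$$(z-v)\hat q(v)\le z-1.\tag{4.1}$$

For $z=z_*$ it holds on $[0,1)$, with equality at $u=p^*z_*$. If $u>0$, the left side is stationary there, so $(z_*-u)\hat q'(u)=\hat q(u)$. Equivalently,

$$\frac{p^*}{1-p^*}=\mathbf E_uJ.\tag{4.2}$$

The derivative of $\mathbf E_uJ$ with respect to $\log u$ is $\mathrm{Var}_uJ$. Hence $\mathbf E_uJ\le\bar b$, with equality exactly when $q$ is concentrated at one depth. If $u=0$, then $q(0)>0$ and part 1 is immediate.

For part 2, choose $z>1$ with $z\max F<1$, and an integer $n$ with $\prod_{p\in F}(1+p^n)^2<2$. Write

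$$W(v)=\prod_{p\in F}(v^n-p^n)^2=\sum_iW_iv^i.$$

The leading coefficient is $1$, and the absolute values of the others sum to less than $1$. So $W(1)>0$ and $\sum_{i>j}W_i>0$ for $0\le j<\deg W$. Define

$$\hat q(u)=\frac{z-1}{z-u}\Bigl(1-\frac{W(u/z)}{W(1)}\Bigr)=\frac{z-1}{W(1)}\sum_j\frac{u^j}{z^{j+1}}\sum_{i>j}W_i.$$

This polynomial has positive coefficients. Also $\hat q(1)=1-W(1/z)/W(1)<1$, since $1/z\notin F$. It therefore describes the global well of a landscape. Inequality (4.1) holds on $[0,1)$, with equality exactly when $v/z\in F$. Hence $z_*=z$, and the set of optimal parameters is $F$. $\square$

Uniqueness thus requires a condition on the well. Call a nonnegative sequence $w$ *log-concave* if its support is an interval of integers and $w(j)^2\ge w(j-1)w(j+1)$ for $j\ge1$. The next lemma is a form of the classical fact that a log-concave law is less variable than the geometric law with the same mean.

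**Lemma 4.2.** *Let $w$ be log-concave and finitely supported, with $w(j)>0$ for some $j\ge1$. Then $2(\hat w')^2-\hat w\hat w''>0$ on $(0,\infty)$. In particular, $1/\hat w$ is strictly convex there.*

*Proof.* After symmetrization, the coefficient of $u^{n-2}$ in $2(\hat w')^2-\hat w\hat w''$ is

$$\sum_{i=0}^n w(i)w(n-i)\Bigl[3i(n-i)-\frac{n(n-1)}2\Bigr].$$

The brackets sum to zero. Both the bracket and $w(i)w(n-i)$ are nonincreasing in $|i-n/2|$, so the sum is nonnegative by Chebyshev's sum inequality. If $d=\deg\hat w$, the coefficient with $n=2d$ is $d(d+1)w(d)^2>0$. $\square$

**Theorem 4.3.** *Let $q$ be log-concave.*

1. *The optimal parameter $p^*$ is unique. It is positive if and only if $q(0)=0$ or $q(1)>q(0)(1-q(0))$.*
2. *If $p_2$ is also log-concave and $\bar a\le\bar b$, then $\xi^*(\mathcal A_2)\le\xi_{\rm crit}(\mathcal G_1)$.*
3. *Fix $s$, and let $q(j)\propto e^{\theta h(j)}$ on a fixed interval of at least two nonnegative integers, where $h$ is strictly increasing and concave. Then $1-p^*$ and $\xi^*(\mathcal A_2)$ are strictly decreasing in $\theta\ge0$.*

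*Proof.* Put $\psi=1/\hat q$.

*Part 1.* If $q$ is concentrated at $0$, then $p^*=0$ and the claim holds. Otherwise the optimal values of $u$ are the zeros of the nonnegative, strictly convex function $\psi(u)-1-m(1-u)$, so there is only one.

This zero is $u=0$ exactly when $q(0)>0$ and $\psi(u)\ge1+(\psi(0)-1)(1-u)$ on $[0,1)$. By convexity, the latter condition means $\psi'(0)\ge1-\psi(0)$. This is $q(1)\le q(0)(1-q(0))$.

*Part 2.* The tangent to $\psi$ at $1$ gives $\psi(u)\ge(1+\bar b(1-u))/s$. Hence

$$m\ge\frac{1-s+\bar b}{s}>\bar b.\tag{4.3}$$

Likewise $z_1=1/\hat p_2(z_1)\ge(1-\bar a(z_1-1))/(1-s)$, so $z_1-1\ge s/(1-s+\bar a)$. If $\bar a\le\bar b$, these bounds give $z_1\ge1+1/m$.

*Part 3.* The sequence $q$ is log-concave and nondecreasing on its support, so $p^*>0$ by part 1. The optimal $u$ solves $\psi(u)+(1-u)\psi'(u)=1$. The left side has derivative $(1-u)\psi''(u)>0$, so $u$ depends smoothly on $\theta$. The same then holds for $p=p^*$ and $\xi=\log z_*$. Denote $\theta$-derivatives by dots, and put

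$$B=\mathbf E_uJ,\qquad V=\mathrm{Var}_uJ>0,\qquad K=\mathrm{Cov}_u(J,h(J))>0.$$

Equality in (4.1) reads $1-e^{-\xi}=(1-p)\hat q(pe^\xi)$. Differentiate its logarithm. The terms containing $\dot p$ cancel by (4.2), leaving

$$(m-B)\,\dot\xi=-(\mathbf E_1h-\mathbf E_uh).\tag{4.4}$$

We have $m>\bar b>B$ by (4.3), and $\mathbf E_1h>\mathbf E_uh$ because $h$ is increasing and $u<1$. Thus $\dot\xi<0$.

Next differentiate (4.2), using $\log u=\log p+\xi$. This gives

$$\bigl(B(1+B)-V\bigr)\frac{\dot p}{p}=K+V\dot\xi.\tag{4.5}$$

The factor on the left equals $u^2(2(\hat q')^2-\hat q\hat q'')/\hat q^2$, which is positive by Lemma 4.2. It remains to prove

$$\mathbf E_1h-\mathbf E_uh\le(\bar b-B)\,K/V.\tag{4.6}$$

Indeed, (4.3), (4.4) and (4.6) give $-\dot\xi<K/V$, and then (4.5) gives $\dot p>0$.

Let $r(j)=h(j)-\mathbf E_uh-(K/V)(j-B)$. This function is concave and is orthogonal under $\mathbf E_u$ to all affine functions. Inequality (4.6) says that $\mathbf E_1r\le0$, or equivalently that $\mathbf E_u[r(J)u^{-J}]\le0$.

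We may assume $r\not\equiv0$. Then $\{r>0\}$ is a nonempty interval $\{j_1,\dots,j_2\}$. Let $l$ be the affine function that agrees with the convex function $u^{-x}$ at $j_1-\frac12$ and $j_2+\frac12$. Then $r(j)(u^{-j}-l(j))\le0$ at every point of the support. Taking $\mathbf E_u$ proves (4.6). $\square$

The exponential, polynomial and logarithmic wells of [The04] correspond to $h(j)=j$, $\log j$ and $\log\log j$, on $j\ge0$, $j\ge1$ and $j\ge2$ respectively. Part 3 therefore proves, within $\mathcal A_2$ and for all values of $s$ and $b$, that the optimal level and the optimal rate increase with the steepness of these wells. Part 1 supplies a converse to [The04, Lemma 3.1] for log-concave wells with $q(0)>0$.

The advantage of $\mathcal A_2$ over $\mathcal G_1$ need not persist throughout these families. Take the values $a=20$, $b=10$, $s=1/1001$ used in [The04], and let $q(j)$ and $p_2(j)$ be proportional to $\beta^j$. As $\beta\to\infty$, both concentrate at their largest depth. In the limit $\xi_{\rm crit}(\mathcal G_1)=\Lambda/21>s/21$, while

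$$\xi^*(\mathcal A_2)\le\frac1m\le\frac{s}{1-s}\max_u(1-u)u^{10}<\frac{s}{28}.$$

So $\mathcal G_1$ is faster than every member of $\mathcal A_2$ for all large $\beta$.

## 5. Conclusions

The results give the following answer to the question of [The04].

- Theorem 3.1 decides on every landscape whether randomization improves on $\mathcal G_1$.
- The depth ratios $\Theta_1$ and $\Theta_2$ are the exact thresholds that guarantee an improvement.
- For a fixed depth ratio above $2$ and a small global well, $\mathcal A_2$ guarantees a fraction $\Theta_1/\Theta_2\approx2/e$ of the gain guaranteed by all cutoff rules.
- The optimal level in $\mathcal A_2$ is never below $1/(\bar b+1)$. It is unique for log-concave wells, but not in general.

Most other work on restarts concerns the mean hitting time. Luby, Sinclair and Zuckerman [LSZ93] proved that a fixed cutoff minimizes it, and Lemma 2.1(2) is the analogue for tails. The coefficient-of-variation criterion for small restart rates is given in [Reu16, PR17]. Its discrete form and the formula for $\mathbf E\tau$ in Lemma 2.2 are in [BP21]. Vidmar [Vid19] characterized the laws that restart always improves, or never improves, in mean or in stochastic order. Belan [Bel24] bounded the mean under optimal Poisson restart by $2e$ times the median of the original completion time. Koubaa and Mareček [KM26] express the change in the mean as a geometrically weighted sum, and Theorem 3.1(2) is a counterpart for the exponential rate.

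Three earlier works on tails are closest to ours. Hu, Shonkwiler and Spruill [HSS94] obtained the rate of restarted descent as the root of a polynomial. Alt, Guibas, Mehlhorn, Karp and Wigderson [AGMKW96] showed that exponentially distributed cutoffs achieve a tail exponent equal to the reciprocal of the mean running time. The choice $u=1$ in Corollary 3.3(2) is a discrete version of their strategy. Eliazar and Reuveni [ER20] gave hazard-rate criteria for a periodic timer to improve the tail, and showed that some timer does so when the original exponent is below the reciprocal of the mean. To our knowledge, the identity and criterion of Theorem 3.1(1), the exact gains and sharp thresholds, and Theorems 4.1 and 4.3 are new.

Two observations of [The04] remain unproved here: the convexity of the optimal level and rate as functions of steepness, and the conjectured link between $p^*$ and the mean–variance transition for random landscapes. Rules that react to the energies seen during the current descent also lie outside $\mathcal A_0$.

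## 6. Appendix

We use the landscape notation of [The04]. Each $x\in\mathcal X$ has a neighborhood $\mathcal N(x)$ containing $x$. The descent map $\mathcal Df$ sends $x$ to a minimizer of $f$ on $\mathcal N(x)$. Ties are resolved deterministically, in such a way that every descent ends at a fixed point. The fixed points are the local minima.

**Definition 6.1.** Assume $\min f=0$ and fix $\epsilon\ge0$.

- The target is $\mathcal L(\epsilon)=\{x:f(x)\le\epsilon\}$.
- The global well $\mathcal W$ is the set of points whose descent reaches $\mathcal L(\epsilon)$, and $s=\mu(\mathcal W)$.
- The depth $d(x)$ is the number of descent steps from $x$ to the target or to a local minimum, whichever comes first.
- The depth profiles are $q(j)=\mu\{x\in\mathcal W:d(x)=j\}$ and $p_2(j)=\mu\{x\notin\mathcal W:d(x)=j\}$.
- The largest depths are $b=\max\{j:q(j)>0\}$ and $a=\max\{j:p_2(j)>0\}$.
- The mean depths are $\bar b=s^{-1}\sum_jjq(j)$ and $\bar a=(1-s)^{-1}\sum_jjp_2(j)$.

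Any two finitely supported nonnegative sequences with masses $s$ and $1-s$ occur as $q$ and $p_2$. Take two disjoint paths $x_0,\dots,x_b$ and $y_0,\dots,y_a$ with nearest-neighbor structure. Set $f(x_j)=j$, $f(y_j)=j+1$, $\epsilon=0$, $\mu(x_j)=q(j)$ and $\mu(y_j)=p_2(j)$.
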